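# Inductive Half Spaces for Read/Write Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inductive half spaces (IHS) are needed to prove mutual exclusion in the Petri net of an $n$-process algorithm with atomic reads and writes. Chini and Furbach synthesize a single IHS and suspected that none exists for two benchmarks of this kind. We prove limits for every read/write algorithm in which a process running alone can enter the critical section. One IHS never suffices for $n\ge4$, and a conjunction needs at least $(n-1)/4$ of them. The first bound is sharp, and the second is sharp up to a constant factor.

With single-writer registers, $\lfloor n/2\rfloor$ half spaces are needed even if only their conjunction has to be inductive. With multi-writer registers this fails. For every $n$, we construct a deadlock-free algorithm that is verified by four half spaces whose conjunction is inductive on the markings representing program states. Finally, the usual net of Peterson's algorithm has no separating IHS, while that of Lamport's algorithm has one.

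## 1 Introduction

Constraint-based verification proves a program safe by fixing the shape of an invariant and asking a solver for its coefficients. When such a tool times out, the search may have been too slow, or there may be no invariant of the chosen shape. In the second case, no improvement of the search will help.

For Petri nets, a natural shape is a linear inequality that is preserved by all transitions. These *inductive half spaces* (IHS) subsume traps, siphons, and place invariants [16]. Chini and Furbach [4] developed a procedure that synthesizes a separating IHS whenever one exists. Their tool solved all benchmarks except the mutual exclusion nets of Peterson and Lamport, and they suspected that these two admit no separating IHS.

We show that mutual exclusion is an inherent obstacle for the method. The obstacle remains if one combines several IHS, allows arbitrary coefficients, and designs the algorithm to be easy to verify. We consider $n$ processes with atomic reads and writes, and nets whose places record the state of one process or the value of one register. The only progress assumption in our lower bounds is that each process, running alone from the start, can enter the critical section.

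We make the following contributions.

- One IHS can prove mutual exclusion for some such algorithm if and only if $n\le3$ (Theorem 1).
- Every such algorithm needs at least $(n-1)/4$ IHS (Theorem 3). This is our main lower bound. The one-bit algorithm needs at most $n-2$, for $n\ge3$ (Theorem 2).
- Suppose that only the conjunction of the half spaces has to be inductive, and only on markings that represent program states. Single-writer algorithms still need $\lfloor n/2\rfloor$ half spaces (Theorem 4). With multi-writer registers, we construct an algorithm for which four suffice (Theorem 6).
- For single-writer algorithms, the *non-trivial* IHS of [4] save a factor of order $n$ over the trivial ones (Theorems 2 and 5).
- For the usual two-process nets, the suspicion of [4] is right for Peterson's algorithm and wrong for Lamport's (Theorem 7).

The table gives the number of half spaces needed by the best algorithm, for $n\ge4$. All upper bounds are attained by deadlock-free algorithms.

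| Requirement | Single-writer registers | Multi-writer registers allowed |
|---|---|---|
| each half space is a trivial IHS | exactly $\binom n2$ | from $(n-1)/4$ to $\binom n2$ |
| each half space is an IHS | from $\lfloor n/2\rfloor$ to $n-2$ | from $(n-1)/4$ to $n-2$ |
| the conjunction is inductive | from $\lfloor n/2\rfloor$ to $n-2$ | from $2$ to $4$ |

*Related Work.* IHS go back to Sankaranarayanan et al. [14] and to Triebel and Sürmeli [16]. Traps and the state equation are used for safety verification in [6,7], and continuous reachability strengthens that method [2]. Closest to our setting, besides [4], is the work of Esparza, Raskin, and Welzel [8]. They verify particular $n$-process mutual exclusion algorithms with families of traps, and the traps in Theorem 5 are of their kind. Monniaux [13] proves that the existence of polyhedral invariants is undecidable for programs with linear arithmetic. We know of no earlier lower bound on the number of inequalities that applies to all read/write mutual exclusion algorithms.

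Bounds of this generality are known for other resources. Burns and Lynch [3] show that deadlock-free mutual exclusion needs $n$ registers, and we borrow their use of pending writes to erase differences in memory. Attiya et al. [1] show that a process must read one register after writing another. Counting inequalities through midpoints of excluded points is a method from integer programming [10,11], and so is merging nested constraints into one inequality [5]. We combine these ideas with the proposal algorithm of Gale and Shapley [9].

*Outline.* Section 2 introduces the model. Section 3 treats single half spaces, and Section 4 proves the main lower bound. Sections 5 and 6 consider single-writer and multi-writer registers. Section 7 returns to the two benchmarks. Two routine proofs are given in the appendix.

## 2 Linear Certificates

We define the net of an algorithm and three ways of proving it safe with half spaces.

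*Petri Nets and Half Spaces.* We write markings as sums of places and a transition $t$ as $t^-\to t^+$. A *half space* is given by an inequality $k\cdot m\ge c$ with integer coefficients. We mostly write it as $F(m)\le b$ with $F$ linear. It is an *IHS* if no transition leads from a marking inside it to a marking outside it.

Following [4], we call a half space *trivial* if every transition $t$ satisfies one of three conditions:

- *oriented:* $k\cdot t^+\ge k\cdot t^-$;
- *monotone:* $k\ge0$ and $k\cdot t^+\ge c$;
- *antitone:* $k\le0$ and $k\cdot t^-<c$.

Trivial half spaces are inductive [16]. In the antitone case, no marking in the half space enables $t$.

*Read/Write Algorithms.* An *algorithm* has processes $1,\dots,n$, where $n\ge2$, and finitely many *shared registers*. A process has finitely many states, among them an initial state and some *critical* states. A register has finitely many values, one of which is initial.

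The net has a place for each state of each process and a place $(r,v)$ for each value $v$ of each register $r$. A step of process $i$ from state $s$ to state $s'$ has one of four forms.

| Step | Transitions |
|---|---|
| local step | $s\to s'$ |
| inspection of a state $u$ of process $j\ne i$ | $s+u\to s'+u$ |
| read of $v$ from $r$ | $s+(r,v)\to s'+(r,v)$ |
| write of $v$ to $r$ | $s+(r,w)\to s'+(r,v)$, for every value $w$ |

A register with only one writer can be stored in the state of that writer. Writing it is then a local step, and reading it is an inspection. An algorithm is *single-writer* if it has no shared registers.

A *configuration* is a marking with exactly one token for each process and each register. The initial configuration is $m_0$. A configuration is *unsafe* if at least two processes are critical.

An algorithm has *solo progress* if each process can reach a critical state from $m_0$ by its own steps. The algorithms we construct satisfy the stronger, standard requirement of *deadlock freedom*: whenever a process is trying to enter the critical section, some process later enters it, provided that all processes outside their initial states keep taking steps.

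**Definition 1.** A *certificate* is a finite list of half spaces whose intersection contains $m_0$ and no unsafe configuration. Its *size* is the length of the list. It is

- a *trivial certificate* if each half space is trivial,
- an *IHS certificate* if each half space is an IHS,
- a *joint certificate* if the set of configurations in the intersection is closed under firing.

Each of the three notions implies the next. For a single half space, it does not matter whether inductivity is required on configurations or on all markings.

**Lemma 1.** *If the configurations in a half space are closed under firing, then some IHS contains exactly the same configurations. Moreover, the set of all configurations is the intersection of two trivial IHS.*

The proof is in Appendix A. By the second statement, two more half spaces make any joint certificate inductive on all markings.

*Other Nets.* Benchmark nets often have separate places for single-writer registers, or a place that counts the critical processes. In such a net, configurations are represented through a linear map that sends steps to firings. Half spaces can be pulled back along this map. By Lemma 1, our lower bounds for IHS certificates and joint certificates therefore hold for these nets as well.

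## 3 Single Half Spaces

We first isolate the property of IHS behind our lower bounds. An enabled step proves that there is some distance to the border of the half space, and other processes can use this distance again and again.

### 3.1 Guards

Fix an algorithm with solo progress. For each process $i$, fix a solo run from $m_0$ to a critical state. We let it begin with a local step from the initial state to itself. Adding such steps affects no certificate.

The run has *positions* $0,\dots,\ell_i$, and *step* $(i,p)$ leads from position $p$ to position $p+1$. The *target* of a step is the process or register that it accesses, if any. In the lower bounds, every process will always be at some position of its solo run.

Let $H$ be the half space $F(m)\le b$, and let $f_i(p)$ be the coefficient in $F$ of the state of $i$ at position $p$. The *gain* of step $(i,p)$ is
$$\delta(i,p)=f_i(p+1)-f_i(p).$$
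To *skip* the step means to move $i$ from $p$ to $p+1$ without testing or changing anything else. This is usually not a firing. It changes $F$ by $\delta(i,p)$.

A step $(x,p)$ *guards* a configuration if $x$ is at position $p$ and the following holds. If the step inspects $j$, then $j$ is at position $0$. If it reads $v$ from $r$ or writes $v$ to $r$, then $r$ holds $v$.

Let $E(x,p)$ be the configuration obtained by running $x$ alone for $p+1$ steps and then putting it back to position $p$. It is guarded by $(x,p)$.

**Lemma 2.** *Let $H$ be an IHS containing $m_0$.*

*(a) If $\delta(x,p)\ge0$, then $E(x,p)\in H$.*

*(b) If $(x,p)$ guards $m\in H$, then $F(m)+\delta(x,p)\le b$. Hence skipping a step of gain at most $\delta(x,p)$ leads from $m$ to a configuration in $H$.*

*Proof.* For (a), the configuration after $p+1$ solo steps is reachable and so lies in $H$. Putting $x$ back does not increase $F$. For (b), the step $(x,p)$ is enabled in $m$, and firing it changes only the position of $x$. The result lies in $H$ and has value $F(m)+\delta(x,p)$. ∎

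Part (b) relies on the fact that a write is enabled when the register already holds the written value. A successful test-and-set has no such property, and a semaphore is indeed verified by one place invariant.

**Theorem 1.** *For $n\ge4$, no algorithm with solo progress has an IHS certificate of size one. For $n=2$ and $n=3$, some deadlock-free single-writer algorithm has one.*

*Proof.* Let $n\ge4$ and let $H$ be an IHS containing $m_0$. Take a step $(x,p)$ of maximal gain. The gain is non-negative because of the initial steps, so $E(x,p)\in H$.

There are two processes that are neither $x$ nor its target. Skip all their steps. The step $(x,p)$ keeps guarding, so by Lemma 2 we stay in $H$. We end in an unsafe configuration.

The second statement is part of Theorem 2 below. ∎

In particular, add a place that counts the critical processes and ask whether it can hold two tokens. For $n\ge4$, this is always a negative instance of the problem LSV(C) of [4], which asks for one IHS disproving coverability.

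### 3.2 The One-Bit Algorithm

For the upper bound we use the one-bit algorithm of Burns and Lamport, which is deadlock-free [3,12]. Process $i$ owns a bit $\mathit{flag}_i$, initially $0$.

```
1  flag[i] := 1
2  for j := 1 to i-1 do
3      if flag[j] = 1 then { flag[i] := 0; await flag[j] = 0; goto 1 }
4  for j := i+1 to n do await flag[j] = 0
5  critical section
6  flag[i] := 0
```

**Theorem 2.** *The one-bit algorithm has an IHS certificate of size $\max(1,n-2)$.*

*Proof.* Let $\pi_{ij}=1$ if the flag of $i$ is up and $i$ has read $\mathit{flag}_j=0$ since raising it. Otherwise let $\pi_{ij}=0$. This value depends only on the state of $i$, so it is a linear function of the configuration.

Call a pair $\{i,j\}$ *crossed* if $\pi_{ij}=\pi_{ji}=1$. Two critical processes form a crossed pair, and $m_0$ has none. No step makes a pair crossed, because $\pi_{ij}$ becomes $1$ only when $\mathit{flag}_j=0$, and then $\pi_{ji}=0$. By Lemma 1, it suffices to divide the pairs into groups and to express by one inequality that a group contains no crossed pair.

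For fixed $i$, consider
$$\sum_{j>i}2^{\,n-j}(\pi_{ij}+\pi_{ji})\le 2^{\,n-i}-1 .\tag{1}$$
The indices $j>i$ with $\pi_{ij}=1$ form an interval $i+1,\dots,q$ for some $q\ge i$. Their terms sum to $2^{n-i}-2^{n-q}$. Hence (1) says $\sum_{j>i}2^{n-j}\pi_{ji}<2^{n-q}$. This holds exactly if no pair $\{i,j\}$ with $j>i$ is crossed, which settles $n=2$.

For $n\ge3$, use (1) for $i\le n-3$. For the last three processes $u<v<w$, use
$$(3\pi_{uv}+2\pi_{uw})+(3\pi_{vu}+\pi_{vw})+(\pi_{wu}+\pi_{wv})\le5 .$$
Since flags are read in increasing order, the brackets take values in $\{0,3,5\}$, $\{0,3,4\}$, and $\{0,1,2\}$. The sum exceeds $5$ in exactly three cases: the first two brackets are positive, the first is $5$ and the third is positive, or the second is $4$ and the third is $2$. These are the three possible crossings. ∎

## 4 Conjunctions of IHS

One could try to overcome Theorem 1 by synthesizing several IHS, just as trap-based tools collect several traps. We show that linearly many are always needed.

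**Theorem 3.** *Every IHS certificate of an $n$-process algorithm with solo progress has size at least $(n-1)/4$.*

Fix $h$ IHS containing $m_0$, and let $n\ge4h+2$. We construct an unsafe configuration that lies in all of them.

The idea is to give each half space its own guard. The difficulty is that guards interfere: on its way into position, one guard may overwrite the target of another, or may itself be that target. We repair such interference with *reserves*. These are processes that can be moved to lower $F$ by at least the cost of the repair.

### 4.1 Selecting Guards and Reserves

The *label* of a step is $j$ if the step inspects process $j$, and $0$ otherwise. For a half space $H$, the *spread* of $i$ up to position $p$ is
$$\omega(i,p)=\max_{q\le p}f_i(q)-\min_{q\le p}f_i(q).$$
Gains and spreads always refer to the half space under discussion.

Given a position $p_i$ for each process $i$, we call the steps $(i,q)$ with $q<p_i$ *passed*. The step $(i,p_i)$, if it exists, is *pending*.

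**Lemma 3.** *There are positions $p_i$ and, for each half space $H$, two reserves, a first guard, and possibly a second guard, with the following properties. All these processes are distinct, and each guard has a pending step. Every remaining process $i$, called* free, *has $p_i=\ell_i$. For each $H$:*

*(S1) The gain of the first guard's pending step is non-negative and at least that of every passed step.*

*(S2) If this pending step has label $j\ne0$, then there is a second guard, whose pending step has a label other than $j$. Its gain is non-negative and at least that of every passed step with a label other than $j$.*

*(S3) Each reserve $z$ of $H$ satisfies $\omega(z,p_z)\ge\omega(i,q)$ for all $i$ and all $q<p_i$. If $i$ is a guard of any half space, this also holds for $q=p_i$.*

*Proof.* We use a proposal procedure in the style of [9]. Each half space has a reserve committee and a guard committee.

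Process $i$ works through a list of applications. For $p=0,\dots,\ell_i$ in turn, it first applies to each reserve committee, with score $\omega(i,p)$. If $p<\ell_i$, it then applies to each guard committee, with score $\delta(i,p)$ and the label of $(i,p)$.

Committees rank applications by score and prefer the earlier one in a tie. Among all applications received so far:

- a reserve committee keeps the best two;
- a guard committee keeps the best one, and also the best one with a different label.

A process pauses while its latest application is kept, and continues otherwise.

An application that is not kept is never kept later. For reserve committees this is clear. A guard committee fails to keep an application exactly if there is a better one with the same label, or there are two better ones with distinct labels. Both conditions persist.

The procedure terminates because the lists are finite. At the end, each process has either exactly one kept application or an exhausted list. Let $p_i$ be the position in its last application, and assign the roles according to the kept applications.

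At most $4h$ processes have roles, so at least two have exhausted their lists. Thus each reserve committee keeps two applications. Moreover, each guard committee has received an initial step, which has label $0$ and gain $0$. Every passed step has been offered to every guard committee. This gives (S1) and (S2).

Finally, each pair $(i,q)$ in (S3) has been offered to the reserve committee of $H$ and is not kept. This gives (S3). ∎

We now dismiss the guards that we do not need. Consider a half space with first guard $x$ and second guard $x'$, whose pending steps have labels $j$ and $j'$.

- If $j\in\{0,x'\}$, dismiss $x'$, if it exists.
- Otherwise, if $j'\in\{0,x\}$, dismiss $x$.
- Otherwise keep both. Then $x,x',j,j'$ are four distinct processes.

From now on, *guard* means a guard that has not been dismissed. If a half space has only one guard, its pending step has no target, or targets a register, or targets a dismissed process.

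### 4.2 Constructing an Unsafe Configuration

For a reserve $z$ of $H$, fix a *low* and a *high* position in $\{0,\dots,p_z\}$, at which $f_z$ is minimal and maximal. *Lowering* $z$ from the high to the low position decreases $F$ by $\omega(z,p_z)$.

We define a configuration $m^\circ$. Guards and free processes are at their positions $p_i$, dismissed processes are at position $0$, and reserves are at their low positions.

Suppose a register $r$ is written by a passed step of some guard. Choose one such guard, and call its last passed write to $r$ the *designated write* of $r$. In $m^\circ$, the register holds the value of this write. All other registers hold their initial values.

A register is *covered* if the pending step of some guard writes it.

**Lemma 4.** *Each of the $h$ half spaces contains a configuration that differs from $m^\circ$ at most in the value of a covered register.*

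*Proof.* Fix $H$ and let $x,x',j,j'$ be as above. The *destination* of a process is its position in $m^\circ$, except that the two reserves of $H$ have their high positions as destinations.

To *advance* a process means to take it from position $0$ to its destination. Unless stated otherwise, we fire its designated writes and skip its other steps. All steps involved are passed steps. Writes are always enabled, and firing never leaves $H$.

*Case 1: $H$ has a single guard $y$.* Start from $E(y,p_y)$, which lies in $H$ by Lemma 2(a). Advance all other processes, one after the other, with two modifications.

- If $y$ targets a register $r$, skip the designated write of $r$ instead of firing it.
- If $y=x'$, advance $j$ last and fire all inspections of $j$. They are enabled because $j$ is still at position $0$.

The pending step of $y$ guards throughout. By (S1) or (S2), its gain bounds the gain of every skipped step. So the result lies in $H$ by Lemma 2(b).

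Every register other than $r$ now holds its value in $m^\circ$. Indeed, if its designated write belongs to a guard other than $y$, then that is the only write to it that we fired. Otherwise, it had the right value in $E(y,p_y)$ and we fired no write to it.

If $y$ targets no register, or $r$ is covered, or $r$ has the right value, we lower both reserves and are done.

In the remaining case, the pending step of $y$ is a read of $r$. Since $r$ has the wrong value, it has a designated write $(u,q)$ by a guard $u\ne y$. We proceed in three moves.

1. Put $u$ back from $p_u$ to $q$, and lower one reserve.
2. Fire the write $(u,q)$.
3. Put $u$ from $q+1$ to $p_u$, and lower the other reserve.

By (S3), the first and third moves do not increase $F$. The second is a firing. Hence $m^\circ\in H$.

*Case 2: $H$ has two guards.* Start from $E(x',p_{x'})\in H$ and proceed in three phases.

1. Advance all processes except $x'$, $j$, and $j'$, firing the inspections of $j$. The pending step of $x'$ guards, and (S2) bounds the skipped steps.
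2. If $j$ is a guard, advance it. None of its steps has label $j$, so (S2) applies again. Then put $j$ back to position $0$ and lower a reserve of $H$ other than $j'$. This reserve was advanced in the first phase, and by (S3) the combined move does not increase $F$. If $j$ is not a guard, it has no designated writes and we do nothing.
3. Now $x$ is at $p_x$ and $j$ is at $0$, so the pending step of $x$ guards. Advance $j'$, using (S1).

The resulting configuration $m$ lies in $H$ and is guarded by $(x,p_x)$. It agrees with $m^\circ$ on all registers, and on all processes except $j$ and the reserves of $H$. Some reserve $z\ne j$ of $H$ is still high: if $j$ is a guard, it is not a reserve and only one reserve was lowered, and otherwise none was lowered.

Let $q$ be the position of $j$ in $m^\circ$. If $q>0$, then (S3) and (S1) give
$$f_j(q)-f_j(0)\le\omega(j,q-1)+\delta(j,q-1)\le\omega(z,p_z)+\delta(x,p_x).$$
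The resulting bound is also true for $q=0$. With Lemma 2(b), we obtain
$$F(m^\circ)\le F(m)-\omega(z,p_z)+f_j(q)-f_j(0)\le F(m)+\delta(x,p_x)\le b .\qquad∎$$

*Proof of Theorem 3.* In each of the $h$ configurations from Lemma 4, fire the pending writes of all guards, in the same fixed order. This overwrites all covered registers, so the $h$ results coincide. By inductivity, the common result lies in all $h$ half spaces. It is unsafe, because at least two processes are free and hence critical. Thus an IHS certificate of size $h$ requires $n\le4h+1$. ∎

## 5 Single-Writer Registers

The proof of Theorem 3 uses a different route for each half space, so it needs each of them to be inductive. For single-writer algorithms we can drop this requirement. The key is to pair up the processes by a stable matching.

**Theorem 4.** *Every joint certificate of a single-writer $n$-process algorithm with solo progress has size at least $\lfloor n/2\rfloor$.*

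*Proof.* Let $I$ be the set of configurations in the intersection. Write $[i,p;j,q]$ for the configuration with $i$ at position $p$, $j$ at position $q$, and all other processes at position $0$.

A *conflict* between $i$ and $j$ is a componentwise minimal pair $(p,q)$ with $[i,p;j,q]\notin I$. Any two processes have a conflict, since $[i,\ell_i;j,\ell_j]$ is unsafe. Solo runs stay in $I$, so every conflict has $p,q\ge1$.

In a conflict, the step $(i,p-1)$ inspects $j$. Otherwise it would be enabled in $[i,p-1;j,q]\in I$ and would leave $I$. Thus $p$ determines $j$, and by minimality it also determines $q$. Hence each process can rank its conflicts strictly by its own position, with smaller positions preferred.

Take two disjoint sets of $\lfloor n/2\rfloor$ processes. Their conflicts form a bipartite multigraph. The Gale–Shapley algorithm [9], which is unaffected by parallel edges, yields a stable matching. This means that no edge is preferred by both its ends to their matched edges, where an unmatched end prefers every edge. The matching is perfect, since any two processes have a conflict. Let its edges be
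$$C_a=[i_a,p_a;j_a,q_a]\notin I,\qquad a=1,\dots,\lfloor n/2\rfloor .$$

For $a\ne a'$, we claim that $[i_a,p_a;j_{a'},q_{a'}]\in I$. Otherwise $i_a$ and $j_{a'}$ have a conflict $(p,q)\le(p_a,q_{a'})$. Positions determine partners, so $p<p_a$ and $q<q_{a'}$. This contradicts stability.

Now observe that
$$C_a+C_{a'}=[i_a,p_a;j_{a'},q_{a'}]+[i_{a'},p_{a'};j_a,q_a].$$
Every half space of the certificate contains both configurations on the right. It therefore cannot exclude both on the left. Hence each $C_a$ needs its own half space. ∎

If we allow only trivial half spaces, the bound becomes quadratic and exact.

**Theorem 5.** *Every trivial certificate of a single-writer $n$-process algorithm with solo progress has size at least $\binom n2$. The one-bit algorithm attains this bound.*

*Proof.* Write $[i,j]$ for $[i,\ell_i;j,\ell_j]$. Let $k\cdot m\ge c$ be a trivial half space containing $m_0$. We show that it excludes $[i,j]$ for at most one pair $\{i,j\}$.

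Suppose that it excludes $[i,j]$. It contains the end of the solo run of $j$, so some step in the solo run of $i$ decreases $k\cdot m$. Let $t$ be the last such step. It is not oriented. It is not antitone either, since a reachable marking enables it. Hence $k\ge0$ and $k\cdot t^+\ge c$.

The later steps of $i$ do not decrease $k\cdot m$. So if $t$ were local or inspected a third process, we would get $k\cdot[i,j]\ge k\cdot t^+\ge c$. Thus $t$ inspects $j$. This means that $i$ determines $j$, and so the excluded pairs are disjoint.

If two pairs $\{i,j\}$ and $\{i',j'\}$ were excluded, then $\{i,j'\}$ and $\{i',j\}$ would not be. This contradicts $[i,j]+[i',j']=[i,j']+[i',j]$.

For the upper bound, fix $\{i,j\}$ and require a token on a state of $i$ with $\pi_{ij}=0$ or on a state of $j$ with $\pi_{ji}=0$. A transition that decreases the number of such tokens inspects one of these states, so it is monotone. These $\binom n2$ traps exclude all crossed pairs. ∎

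## 6 Multi-Writer Registers

Theorems 3 and 4 suggest that joint certificates always need linear size. This is false.

**Theorem 6.** *For every $n\ge2$, there is a deadlock-free $n$-process algorithm with a joint certificate of size four. It uses $n$ single-writer bits and $2n+1$ shared bits.*

The algorithm elects a leader in $n$ rounds. In round $s$, process $s$ competes with the survivor of the earlier rounds. Each round has a door, and closing it stops all processes that lag behind. The invariant can therefore forget all rounds except the last two that were started. Exponential coefficients let a half space select these rounds, wherever they are. The leader then waits for the others to leave and resets the registers, a familiar way of reusing an election (compare [15]).

### 6.1 Algorithm

Process $i$ owns $\mathit{flag}_i$. The shared bits are $Z$, the doors $D_1,\dots,D_n$, and $B_1,\dots,B_n$. All bits are initially $0$, and $D_s$ denotes the constant $0$ for $s>n$. A process may move from its initial state to line 1, and it returns to that state with the write of $Z$ in line 16.

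```
 1  flag[i] := 1
 2  if Z = 1 then abort
 3  for s := i to n do                         // round s
 4      D[s] := 1
 5      if s = i then
 6          while B[s] = 1 do { if Z = 1 then abort }
 7      else
 8          B[s] := 1
 9          if flag[s] = 1 then { B[s] := 0; abort }
10      if D[s+1] = 1 then abort
11  Z := 1
12  for j := 1 to n do { if j ≠ i then await flag[j] = 0 }
13  for s := 1 to n do B[s] := 0
14  for s := 1 to n do D[s] := 0
15  critical section
16  flag[i] := 0; Z := 0

17  on abort: flag[i] := 0; await Z = 0; goto 1
```

Each register access is a separate step. The jump to line 17 is part of the read or write that precedes it.

A process is *inside* from reading $Z=0$ in line 2 until it aborts or completes line 12. It is a *leader* from executing line 11 until it resets $Z$. The *progress* $q\in\{0,\dots,2n\}$ of a leader is the number of iterations of lines 12 and 13 that it has completed. So a leader is inside exactly if $q<n$.

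For each round $s$, we count the processes that are inside and, in their current attempt, have done the following in that round:

- $\mathit{ent}_s$: executed line 4;
- $\mathit{req}_s$: executed line 8;
- $\mathit{won}_s$: *won* the round, that is, reached line 10;
- $\mathit{pass}_s$: passed line 10.

By the program text, every configuration satisfies
$$\mathit{pass}_s\le\mathit{won}_s\le\mathit{ent}_s,\quad \mathit{req}_s\le\mathit{ent}_s,\quad \mathit{won}_s\le\mathit{req}_s+1,\quad \mathit{req}_s\le\mathit{pass}_{s-1},$$
where $\mathit{pass}_0=0$.

For $j\le n$, let $a_j=1$ if process $j$ is inside and not a leader, and $a_j=0$ otherwise. Let $a_{n+s}=B_s$. The counters and the $a_j$ are linear functions of the configuration.

Let $\tau$ be the largest $s$ with $D_s=1$, or $0$ if there is none. The invariant has three parts.

**(I1)** For every round $s\ge\tau-1$, either $D_s=1$ and $\mathit{pass}_s\le1$, or $D_s=\mathit{ent}_s=B_s=0$.

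**(I2)** If $\tau\ge1$, then $\mathit{req}_\tau\le B_\tau$ and $\mathit{won}_\tau\le1$.

**(I3)** There is at most one leader. If there is a leader with progress $q$, then $Z=1$ and $a_1=\dots=a_q=0$.

The initial configuration satisfies all three parts, and (I3) excludes unsafe configurations.

**Lemma 5.** *The conjunction of (I1), (I2), and (I3) is preserved by every step.*

*Proof.* We begin with (I3). A process gets inside only when $Z=0$, and then there is no leader. A process executing line 8 or line 11 is inside and not a leader, so any existing leader has $q<n$. Hence line 8 is harmless. For line 11, such a leader would give $\mathit{pass}_n\ge2$, contrary to (I1). So the new leader is unique, and it sets $Z$. Each iteration of lines 12 and 13 ends with the corresponding $a_j$ equal to $0$. Resetting $Z$ removes the only leader.

We turn to (I1) and (I2). During lines 13–16, nobody is inside by (I3). All counters are then zero, so (I2) holds. Line 13 only clears bits $B_s$, which preserves (I1). During line 14 all $B_s$ are zero by (I3), so (I1) holds whatever the doors are.

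No other step decreases $\tau$, and decreasing the counters is harmless. It remains to check lines 4–10.

Consider line 4 in round $s$. If $s\ge\tau-1$, then $\mathit{pass}_s\le1$ held before the step, so (I1) is preserved. If $\tau$ increases to $s$, then $\mathit{ent}_s$ was zero. So $\mathit{req}_s=\mathit{won}_s=0$, and (I2) holds.

Any later step of round $s$ is taken by a process counted in $\mathit{ent}_s$. By (I1), we have $s\le\tau$, and $D_s=1$ if $s\ge\tau-1$. Hence only passing line 10 could violate (I1). That step reads $D_{s+1}=0$, so $s\ne\tau-1$. If $s=\tau$, then afterwards $\mathit{pass}_\tau\le\mathit{won}_\tau\le1$.

For (I2), only steps of round $\tau$ matter.

- After line 8, we have $\mathit{req}_\tau\le\mathit{pass}_{\tau-1}\le1=B_\tau$.
- A process that clears $B_\tau$ in line 9 was the only one counted in $\mathit{req}_\tau$, and it ceases to be inside.
- A win in line 6 reads $B_\tau=0$. Then $\mathit{req}_\tau=0$, and so $\mathit{won}_\tau\le1$.
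- A win in line 9 reads $\mathit{flag}_\tau=0$. Then process $\tau$ is not inside, and so $\mathit{won}_\tau\le\mathit{req}_\tau\le1$. ∎

**Lemma 6.** *The algorithm is deadlock-free.*

The proof is in Appendix B.

### 6.2 Four Half Spaces

It remains to express the invariant linearly.

**Lemma 7.** *There are four half spaces such that a configuration lies in all of them if and only if it satisfies (I1), (I2), and (I3).*

*Proof.* We use sums $\sum_{s=1}^nK^sd_s$ with integer *digits* $d_s$. Choose $K$ larger than $1+|d_s|$ for all digits below and all configurations. Then such a sum has the sign of its highest non-zero digit.

For (I1), define
$$u_s=\mathit{ent}_s+B_s+(n+2)(2\,\mathit{pass}_s-3D_s).$$
If $D_s=1$, then $u_s\ne0$, and $u_s<0$ exactly if $\mathit{pass}_s\le1$. If $D_s=0$, then $u_s\ge0$, with equality exactly if $\mathit{ent}_s=B_s=0$. So (I1) says that $u_s\le0$ for all $s\ge\tau-1$.

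For each parity $\varepsilon\in\{0,1\}$, take the half space
$$\sum_{s\equiv\varepsilon}K^su_s-\sum_{s\not\equiv\varepsilon}K^sD_{s+2}\le0 .\tag{2}$$
All digits above $\tau$ are non-negative, so (2) requires them to vanish. Suppose that they do.

- If $\tau=0$, then (2) holds.
- If $\tau\ge1$ and $\tau\equiv\varepsilon$, the non-zero digit $u_\tau$ decides.
- If $\tau\ge1$ and $\tau\not\equiv\varepsilon$, the digits at $\tau,\tau-1,\tau-2$ are $0,u_{\tau-1},-1$, as far as these indices are positive.

In each case, (2) says exactly that $u_s\le0$ for all rounds $s\ge\tau-1$ of parity $\varepsilon$. So the two half spaces together express (I1).

For (I2), take
$$\sum_sK^s\,(4\,\mathit{req}_s+2\,\mathit{won}_s-4B_s-3D_s)\le0 .\tag{3}$$
Under (I1), the digits above $\tau$ vanish. If $\tau\ge1$, the digit at $\tau$ is odd and hence decides. So (3) becomes $2\,\mathit{req}_\tau+\mathit{won}_\tau-2B_\tau\le1$. If $\mathit{req}_\tau=0$, then $\mathit{won}_\tau\le1$, and both this inequality and (I2) hold. Otherwise, both say that $\mathit{req}_\tau=B_\tau=1$ and $\mathit{won}_\tau\le1$.

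For (I3), let $N=2n$ and write $q_i$ for the progress of a leader $i$. Take
$$\sum_{j=1}^N2^{N-j}a_j+2^N(1-Z)+\sum_{\text{leaders }i}\bigl(2^{N+1}-2^{N-q_i}\bigr)\le2^{N+1}-1 .\tag{4}$$
The last sum is linear, since each term depends on the state of one process. Without a leader, (4) always holds. With two or more leaders, it fails. With one leader of progress $q$, it says that the first two terms sum to less than $2^{N-q}$. This means $Z=1$ and $a_1=\dots=a_q=0$. ∎

Lemmas 5, 6, and 7 prove Theorem 6. We can take $K=O(n^2)$, so the coefficients have $O(n\log n)$ bits.

## 7 The Two Benchmarks

Theorem 1 leaves the two-process benchmarks open, so we treat them directly. We use the usual nets, written out below. Their numbers of places and transitions agree with Table 1 of [4]; we have not compared them with the tool's input files.

*Lamport's net* (see [6]) has 11 places and the following 9 transitions:
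$$\begin{array}{lll}
p_1+x_0\to p_2+x_1,& p_2+y_0\to p_3+y_0,& p_3+x_1\to p_1+x_0,\\
q_1+y_0\to q_2,& q_2+x_1\to q_3+x_1,& q_3\to q_4+y_0,\\
q_4+x_0\to q_1+x_0,& q_2+x_0\to q_5+x_0,& q_5\to q_1+y_0 .
\end{array}$$
The initial marking is $m_0=p_1+q_1+x_0+y_0$, and the target is $m_f=p_3+q_5$.

*Peterson's net* has 14 places and 12 transitions. For $\{i,j\}=\{1,2\}$ and $l\in\{1,2\}$, they are
$$\begin{array}{lll}
a_i+x_i^0\to b_i+x_i^1,& b_i+v_l\to w_i+v_i,& c_i+x_i^1\to a_i+x_i^0,\\
w_i+x_j^0\to c_i+x_j^0,& w_i+v_j\to c_i+v_j .
\end{array}$$
The initial marking is $m_0=a_1+a_2+x_1^0+x_2^0+v_1$, and the target is $m_f=c_1+c_2$.

An IHS is *separating* if it contains $m_0$ and no marking $m\ge m_f$.

**Theorem 7.** *Lamport's net has a separating IHS. Peterson's net has none.*

*Proof.* For Lamport's net, identify each place with its number of tokens and take
$$2(x_0+y_0+p_2+q_2+q_3)+3(p_3+q_5)\le5 .$$
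The left side is $4$ at $m_0$ and at least $6$ at every $m\ge m_f$. Only the transitions into $p_3$ and $q_5$ increase it, each by one. Their input places have total weight $4$, and no place has weight $1$. So a marking in the half space that enables one of them has value exactly $4$, and its successor has value $5$.

For Peterson's net, let $X=x_1^1+x_2^1$. For $\{i,j\}=\{1,2\}$, put
$$R_i=X+c_i+w_j+v_j,\qquad U_i=X+c_i+w_j+v_i .$$
The marking $R_i$ is reachable: process $i$ enters, and then $j$ takes two steps. Since $U_1+U_2=R_1+R_2$, an IHS containing $m_0$ contains some $U_i$. From $U_i$, process $j$ can enter as well, which covers $m_f$. ∎

The half space for Lamport's net is non-trivial. It merges two place invariants with the trap $\{x_0,y_0,p_2,q_2,q_3\}$ used in [6].

## 8 Conclusion and Outlook

We showed that no bounded number of IHS verifies read/write mutual exclusion for all numbers of processes, whichever algorithm with solo progress is used. The best algorithms need $\Theta(n)$ IHS. With single-writer registers, the bound persists when the half spaces may support each other. With multi-writer registers, such support can reduce their number to four. Synthesizing half spaces jointly can therefore save a linear factor over collecting them one at a time.

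Three quantitative questions remain. The optimal constants in the linear bounds are unknown. For $n\ge4$, the smallest size of a joint certificate over all deadlock-free algorithms is two, three, or four. Finally, we do not know whether a deadlock-free multi-writer algorithm can have a trivial certificate of subquadratic size.

## Appendix A. Proof of Lemma 1

We use the classical aggregation of several equations into one. Number the processes and registers $0,\dots,d-1$. For a marking $m$, let $t_e$ be the number of tokens on the places of component $e$, and let $T=\sum_et_e$. Put $M=d\,2^d$ and
$$Y(m)=\sum_{e=0}^{d-1}(M+2^e)(t_e-1).$$
Every transition preserves $Y$.

If $T>d$, then $Y(m)>0$. If $T<d$, then $Y(m)<0$. If $T=d$ and $Y(m)=0$, then $\sum_e2^et_e$ writes $2^d-1$ as a sum of $d$ powers of two. These powers are distinct, since merging equal ones would give a binary expansion with fewer than $d$ ones. Hence $Y(m)=0$ holds exactly for configurations. The half spaces $Y\le0$ and $Y\ge0$ prove the second statement.

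Now suppose that the configurations satisfying $F(m)\le b$ are closed under firing. The function $Y$ is integer-valued, and all its coefficients are positive. So there is an integer $L$ with $|F(m)-b|<L\,|Y(m)|$ for all markings with $Y(m)\ne0$.

Consider the half space $F(m)+L\,Y(m)\le b$. It contains all markings with $Y<0$ and none with $Y>0$. On configurations, it agrees with the given half space. Since transitions preserve $Y$, it is an IHS. ∎

## Appendix B. Proof of Lemma 6

Consider an execution in which all processes outside their initial states keep taking steps. By Lemma 5, the invariant holds throughout.

We first show that every leader enters the critical section and then resets $Z$. Otherwise it waits forever in line 12, so $Z$ stays $1$ and no other process executes line 11. The loop in line 6 ends when $Z=1$. Hence every other process that is not permanently in its initial state eventually waits in line 17, with its flag down. Then the leader completes line 12, a contradiction.

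Now suppose that, from some time on, a process is trying but nobody enters the critical section. Consider the execution after the last reset of $Z$, or the whole execution if there is no reset. At the start of this suffix, nobody is inside and all $D_s$ and $B_s$ are zero. By the previous paragraph, nobody executes line 11 in the suffix, so $Z$ stays $0$. Every trying process therefore gets inside.

Let $g$ be the largest process that is ever trying in the suffix. All larger processes stay in their initial states, with their flags down.

We claim that some process wins round $g$. Otherwise, $g$ sets $D_g$ and waits forever in line 6. Once $D_g=1$, smaller processes begin round $g$ only finitely often. Since none of them wins, each write $B_g:=1$ is followed by a write $B_g:=0$. So $B_g$ is eventually zero forever, and $g$ wins after all.

Suppose that some process wins a round $s\ge g$. Then some process passes line 10 in that round, because $D_{s+1}$ can only be set by a process that has already done so. If $s<n$, this process wins round $s+1$, since $\mathit{flag}_{s+1}=0$. By induction, some process executes line 11, a contradiction. ∎
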